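# The Delay Cost of Rate Scheduling in Energy Harvesting Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—** **Delay minimal policies for energy harvesting broadcast channels are computed in a scheduling model, where the transmitter picks a point of the capacity region at each instant. We determine how far this model can be from the minimum delay over all codes. We study the weighted sum delay in the large data limit, with private messages available at the start, a known energy profile, an unlimited battery and no feedback. For degraded channels, including the scalar Gaussian channel, the model is exact. Over all finite-alphabet channels, numbers of users and weights, we characterize the worst-case ratio of the two delays for every energy profile. Without an energy constraint, it is exactly $\min_{b>0}(e^b-1)/b^2=1.544\ldots$. With cumulative harvest $E(t)$, it is finite if and only if $E(\lambda t)\ge 2E(t)$ for some $\lambda>1$ and all $t$, and we evaluate it for all power laws. In particular, it is infinite for every nonzero profile with finitely many arrivals, even if the scheduler gets any fixed multiple of the energy. With equal energies, two users, one arrival and equal weights already make the ratio unbounded.**

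## I. Introduction

We study a transmitter that holds data for several users and powers a broadcast channel with harvested energy. The goal is to minimize the time that the data waits before it is decoded. Earlier works minimize the transmission completion time for one user [1] and for the Gaussian broadcast channel [2], [3]. Reference [4] minimizes the total delay of all bits for one user. Fu, Arafa, Ulukus and Chen [5] solve that problem for the two-user Gaussian broadcast channel; see also [6].

These works separate coding from scheduling. Coding is summarized by the capacity region, and a scheduler moves an operating point inside that region. In [5], the optimal point moves continuously, as priority passes from one user to the other. A general code is less restricted. A signal that delivers urgent data to one user can also leave another user with side information that becomes useful later. It is therefore not clear that the optimal schedule attains the minimum delay of the channel.

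In this paper, we compare the optimal scheduled delay $D^{\rm s}$ with the minimum delay $D^*$ over all codes. We obtain the following results.

- For degraded channels, $D^{\rm s}=D^*$ (Theorem 1). Hence no code improves on the optimal schedule in the model of [5].
- For every energy profile, the supremum of $D^{\rm s}/D^*$ over finite-alphabet channels, data sizes and weights equals the value of a scheduling problem that involves no channel (Theorem 2). This is our main result.
- This supremum is finite exactly when the harvested energy doubles over time spans of a fixed ratio (Theorem 3). We evaluate it for $E(t)\propto t^\gamma$ (Theorem 4). Without an energy constraint, it is $1.544\ldots$ (Corollary 1).
- The ratio is unbounded even for two users, a single energy arrival and the unweighted sum delay of [5] (Theorem 5).

The lower bounds in Theorems 2–4 use channels with many users, large alphabets and unequal weights. Their main ingredient is a channel with any prescribed number of modes, on which a weighted sum rate is limited by the *least* used mode, up to an arbitrarily small error (Lemma 4). The modes are useful together, and almost useless if any one is omitted.

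Finally, we relate these results to earlier work on decoding deadlines. Liu and Erkip [7] treat two users with one deadline each. They show that coding separately in two phases is optimal for multiple access and Gaussian broadcast channels, and that it can fail in a network with a relay. Langberg and Effros [8] define the time-rate region of a general network, give an inner bound, and show that it need not be tight. To our knowledge, the worst-case loss of scheduling has not been determined before. Theorem 1 is a baseline, and its Gaussian case is essentially a consequence of the known capacity region of parallel Gaussian broadcast channels [9].

Gains from joint coding over component broadcast channels appear in [10]–[12], and our two-user example is built on the alternating scheme of [10], [11]. Lemma 3 is the aligned images argument of Davoodi and Jafar [13], in the finite field form that Yao and Jafar [14] apply to tree networks. Lemma 4 uses a product of such trees, with added side links. The spreading of service over time in Lemma 7 is related to the kernel transformations of [15].

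## II. System Model

We consider a memoryless broadcast channel with $K$ users and no feedback. The input symbol $x$ costs $c(x)\ge0$ units of energy, and some symbol has zero cost. All alphabets are finite, except that Lemma 1 and Theorem 1 also cover the scalar Gaussian channel with $c(x)=x^2$. Logarithms are natural.

The energy harvested before time $t$ is $E(t)$. This is a finite nondecreasing function with $E(0)=0$, known in advance, and the battery is unlimited. User $j$ has $B_j$ nats of independent data, available at time $0$, and a weight $\mu_j\ge0$.

Let $\mathcal C$ be the capacity-cost region. That is, $(r,p)\in\mathcal C$ if there are codes of length $n$ with $nr_j-o(n)$ nats for user $j$, cost at most $np+o(n)$ per codeword, and vanishing average error probability. The set $\mathcal C$ is closed and convex, and contains the origin. A point remains in $\mathcal C$ if a rate is decreased or the power is increased.

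A *schedule* is a measurable function $(r(t),p(t))\in\mathcal C$ that vanishes after a finite time and satisfies

$$\int_0^t p(\tau)d\tau\le E(t)\quad\forall t,\qquad \int_0^\infty r_j(t)dt=B_j\quad\forall j. \tag{1}$$

Its delay is

$$\sum_j\mu_j\int_0^\infty t\,r_j(t)dt=\sum_j\mu_j\int_0^\infty\Big(B_j-\int_0^t r_j(\tau)d\tau\Big)dt. \tag{2}$$

We denote the infimum of (2) by $D^{\rm s}$. The problem in [5] is the Gaussian case with $K=2$ and $\mu_1=\mu_2=1$.

A *plan* consists of times $0<t_1<\dots<t_L$ and amounts $\Delta_{jl}\ge0$ with $\sum_l\Delta_{jl}=B_j$. It is *achievable* if there is a sequence of codes, indexed by $n$, with the following properties:

- The messages $M_{jl}$ are independent and uniform, and $M_{jl}$ has $n\Delta_{jl}-o(n)$ nats.
- User $j$ decodes $M_{jl}$ from its first $\lfloor nt_l\rfloor$ outputs, with vanishing average error probability.
- Every codeword satisfies $\sum_{i\le nt}c(x_i)\le nE(t)+o(n)$, uniformly in $t$.

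Every input symbol may depend on all messages. The delay of the plan is $\sum_{j,l}\mu_jt_l\Delta_{jl}$, and $D^*$ is its infimum over achievable plans. We write $B_{jl}=\sum_{k\le l}\Delta_{jk}$.

**Lemma 1** *We have $D^*\le D^{\rm s}$.*

**Proof:** Fix a schedule and $h>0$. Its average over $[(l-1)h,lh]$ lies in $\mathcal C$. Use a block code for this average during $[lh,(l+1)h]$. Energy causality is preserved, and the delay grows by at most $2h\sum_j\mu_jB_j$. Let $h\to0$. ■

For $\theta\ge1$, we define

$$\Gamma_\theta(E)=\sup\frac{D^{\rm s}\text{ under the profile }\theta E}{D^*\text{ under the profile }E},\qquad \Gamma(E)=\Gamma_1(E). \tag{3}$$

The supremum is over all $K$, finite-alphabet channels, costs, data sizes and weights with $0<D^*<\infty$.

## III. Degraded Channels

**Theorem 1** *For a stochastically degraded broadcast channel, with finite alphabets or scalar Gaussian, $D^{\rm s}=D^*$ for all energy profiles, data sizes and weights.*

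**Proof:** Only the marginal channels matter, so we take $X\to Y_1\to\dots\to Y_K$ to be a Markov chain. We use the superposition coding theorem [16, Ch. 5]: if $V_{K+1}\to\dots\to V_1\to X\to(Y_1,\dots,Y_K)$ is a Markov chain, then the rates $I(V_j;Y_j|V_{j+1})$ with power $\mathbb E\,c(X)$ lie in $\mathcal C$.

Fix an achievable plan and $h>0$. Round its times up to multiples of $h$, so that we may take $t_l=lh$. Consider pairs $(r_s,p_s)\in\mathcal C$, $s=1,\dots,L$, with $h\sum_{s\le l}p_s\le E(lh)$ for all $l$. The arrays $(h\sum_{s\le l}r_{js})_{j,l}$ that they generate form a compact convex set.

It suffices to show that one of these arrays dominates $(B_{jl})$. We can then use $(r_s,p_s)$ during $[sh,(s+1)h]$, and stop serving each user when its data is finished. This schedule has delay within $2h\sum_j\mu_jB_j$ of the original plan. Letting $h\to0$ and using Lemma 1 gives the result.

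By the separating hyperplane theorem and summation by parts, domination follows if, for all $w_{j1}\ge\dots\ge w_{jL}\ge0$, some such pairs satisfy

$$\sum_{j,l}w_{jl}\Delta_{jl}\le h\sum_{j,s}w_{js}r_{js}. \tag{4}$$

Number the pairs $(j,l)$ by $m=1,\dots,KL$ in order of decreasing weight, breaking ties in favor of smaller $l$. For a slot $i$ in the $s$th interval, let $\hat Y_{m,i}$ collect the outputs $Y_{j,i}$ for which $(j,s)$ has number at most $m$. These observations grow with $m$, and $\hat Y_m$ contains every output available to the decoder of $M_m$. Let $U_{m,i}=(M_1,\dots,M_m,\hat Y_m^{i-1})$, with $U_{0,i}$ constant. By Fano's inequality,

$$n\Delta_m-o(n)\le\sum_iI(M_m;\hat Y_{m,i}|M_{<m},\hat Y_m^{i-1})\le\sum_iI(U_{m,i};\hat Y_{m,i}|U_{m-1,i}). \tag{5}$$

Fix a slot $i$ in interval $s$. By degradedness, a nonempty $\hat Y_{m,i}$ can be replaced in (5) by its strongest component $Y_{j(m),i}$. The ordering gives $w_m\le w_{j(m),s}$. The values of $m$ with $j(m)=j$ are consecutive, and these groups run from weaker to stronger users. By the chain rule, the terms of group $j$ add up to $I(V_j;Y_{j,i}|V_{j+1})$, where the $V_j$ are nested members of the family $(U_{m,i})_m$. These rates, with power $\mathbb E\,c(X_i)$, lie in $\mathcal C$.

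Multiply (5) by $w_m$, sum over $m$, and average the rates and powers over each interval. A convergent subsequence as $n\to\infty$ gives (4). ■

## IV. The Worst-Case Delay Ratio

A scheduler can imitate any initial segment of a code, but it pays the time and energy of the whole segment for each imitation. We formalize this as follows.

Fix a finite set $\mathcal T=\{t_1<\dots<t_L\}\subset(0,\infty)$. A *$\theta$-replay* is a measurable function $x:[0,\infty)\to\mathbb R_+^L$ with

$$\sum_lt_lx_l(t)\le1,\qquad \sum_lE(t_l)\int_0^tx_l(\tau)d\tau\le\theta E(t),\qquad\forall t. \tag{6}$$

A *replay* is a $1$-replay. Here $x_l$ is the speed, in copies per unit time, at which the segment $[0,t_l]$ is reproduced. Data due at $t_k$ is carried by every segment with $l\ge k$. Its progress and its delay up to time $T$ are

$$F_k(t)=\sum_{l\ge k}\int_0^tx_l(\tau)d\tau,\qquad d_k^T(x)=\int_0^T(1-F_k(t))^+dt. \tag{7}$$

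We write $d_k=d_k^\infty$. A replay is *complete* if $F_L$ reaches $1$ at a finite time. For instance, $x_L=1/t_L$ on $[t_L,2t_L]$, with all other values zero, is complete. Define

$$\Pi(E)=\sup_{\mathcal T}\ \inf_{x\text{ a complete replay}}\ \max_k\frac{d_k(x)}{t_k}. \tag{8}$$

**Theorem 2** *For every energy profile, $\Gamma(E)=\Pi(E)$.*

The rest of this section proves this theorem.

### A. Upper Bound

**Lemma 2** *We have $\Gamma(E)\le\Pi(E)$.*

**Proof:** Take an achievable plan with times $\mathcal T$. Truncate its codes at $t_l$, and fix the later messages to values for which the error probability does not exceed its average. This shows that $(B_{\cdot l}/t_l,E(t_l)/t_l)\in\mathcal C$.

For a complete replay $x$, convexity and (6) give

$$(r(t),p(t))=\sum_lx_l(t)\big(B_{\cdot l},E(t_l)\big)\in\mathcal C, \tag{9}$$

and $p$ satisfies energy causality. Note that $r_j=\sum_k\Delta_{jk}F_k'$. Drop the $k$th term once $F_k$ reaches $1$, and stop when $F_L$ does. The result is a schedule with delay $\sum_{j,k}\mu_j\Delta_{jk}d_k(x)$. This is at most $\max_kd_k(x)/t_k$ times the delay of the plan. ■

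The complete replay given above also shows that a schedule can always finish within twice the *completion time* of any code. We will see that no such guarantee holds for delay.

### B. A Channel That Needs All of Its Modes

We begin with a bound for a chain of users, following [13], [14].

**Lemma 3** *Let $M_1,\dots,M_m$, $V$, and $X_{h,i}\in\mathbb F_q$, $h\le m$, $i\le n$, be finite-valued random variables. Let $G=(G_{hh',i})$ be i.i.d. uniform on $\mathbb F_q$ and independent of them, and let*

$$Y_{h,i}=X_{h,i}+\sum_{h'<h}G_{hh',i}X_{h',i}.$$

*If $H(M_h|Y_h^n,V,G)=o(n)$ for each $h$, then*

$$H(M_1,\dots,M_m|V)\le H(Y_m^n|V,G)+mn\log2+o(n). \tag{10}$$

**Proof:** We first show that, for $U=(V,M_h,\dots,M_m)$ and $h\ge2$,

$$H(Y_{h-1}^n|U,G)\le H(Y_h^n|U,G)+n\log2. \tag{11}$$

Condition on $U$ and on all coefficients except those in $Y_h^n$, which we denote by $G_h$. Then $A=Y_{h-1}^n$ is a fixed slot-by-slot function of $X=(X_1^n,\dots,X_h^n)$. Write $X=\phi(A,R)$, where $R$ is independent of $A$ and consists of one sample from the law of $X$ given $A=a$ for each possible $a$. The pair $(A,R)$ is independent of $G_h$.

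Fix $R$. In each slot where $a$ and $a'$ differ, the inputs $\phi(a,R)$ and $\phi(a',R)$ differ. They then give the same value of $Y_h$ with probability at most $1/q$, independently across slots. Hence the expected number of values $a'$ that give the same $Y_h^n$ as the true $A$ is at most $(1+(q-1)/q)^n\le2^n$.

By Jensen's inequality, $H(A|Y_h^n,G_h,R)\le n\log2$. Therefore $H(A)=H(A|G_h,R)\le H(Y_h^n|G_h)+n\log2$, which proves (11).

Now the chain rule and the hypothesis give

$$H(M_1,\dots,M_m|V)\le\sum_h\big[H(Y_h^n|M_{>h},V,G)-H(Y_h^n|M_{\ge h},V,G)\big]+o(n).$$

Pair the positive term for $h-1$ with the negative term for $h$, and apply (11). ■

**Lemma 4** *Let $2\le J\le I$, let $\tau_1,\dots,\tau_I>0$, and let $\epsilon>0$. There is a finite-alphabet broadcast channel whose input includes a mode $Q\in\{1,\dots,I\}$, seen by all users, together with a probability vector $(\alpha_u)$ on its users and a number $B>0$, such that:*

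*(a) If modes $1,\dots,J$ are used in turn for $n\tau_1,\dots,n\tau_J$ slots, up to rounding, then every user can decode $nB-o(n)$ nats without error.*

*(b) Suppose that a sequence of codes, possibly with randomized encoders, achieves rates $(r_u)$, and that its expected fraction of slots in each mode $s$ tends to $y_s$. Then*

$$\frac1B\sum_u\alpha_ur_u\le\min_{s\le J}\frac{y_s}{\tau_s}+\epsilon. \tag{12}$$

**Proof:** *Construction.* We choose integers $m,N$ and a prime $q$ at the end. A user is a tuple $u=(u_1,\dots,u_J)$ of words over $\{1,\dots,N\}$, each of length between $1$ and $m$. Write $v\prec_su$ if $v_s$ is a proper prefix of $u_s$ and all other coordinates agree. Let

$$\alpha_u=m^{-J}N^{-|u_1|-\dots-|u_J|},\qquad B=\tau_1\log q.$$

In every mode, the input includes a symbol $X_u\in\mathbb F_q$ for each user, and user $u$ receives

$$X_u+\sum_{s=1}^J\sum_{v\prec_su}G_{uv}X_v \tag{13}$$

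along with its coefficients $G_{uv}$. The coefficients are uniform on $\mathbb F_q$, independent across pairs and slots, and unknown to the transmitter.

In a mode $s\le J$, the input also includes, for each $v$, a side symbol $Z_{s,v}$ from an alphabet of size $q_s=\lceil q^{\tau_1/\tau_s}\rceil$. Every user $u$ with $v\prec_su$ receives it without noise. In other modes, $Z_{s,v}$ is a fixed null symbol. Note that

$$\log q_s\le(\tau_1/\tau_s)\log q+\log2. \tag{14}$$

*Part (a).* Send the message of $v$ uncoded on $X_v$ during mode $1$. During each mode $s\le J$, send the same message on $Z_{s,v}$. It fits, since $\tau_s\log q_s\ge B$. Each user learns all interfering symbols in (13), and subtracts them.

*Part (b).* Fix $s\le J$, a word $a$ of length $m$, and a word $p_j$ of length between $0$ and $m-1$ for each $j\ne s$. For $1\le h\le m$ and a tuple of letters $c=(c_j)_{j\ne s}$, define the user $u(h,c)$ as follows. Its coordinate $s$ is the length-$h$ prefix of $a$, and its coordinate $j\ne s$ is $p_j$ followed by $c_j$. This gives $N^{J-1}$ disjoint chains of $m$ users each. Let $M_c$ denote the messages of chain $c$.

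Let $\Omega$ consist of $Q^n$ and the sequences $X_v^n,Z_{j,v}^n$ for all pairs $(j,v)$ such that $j\ne s$ and $v\prec_ju(h,c)$ for some $h,c$. The key observation is that such a $v$ does not depend on $c_j$. Hence there are at most $Jm^2N^{J-2}$ pairs, fewer than the number of chains by a factor of order $N$. With $\kappa=2+\max_j\tau_1/\tau_j$, we get

$$H(\Omega)\le n\log I+n\kappa Jm^2N^{J-2}\log q. \tag{15}$$

Let $Z_c=(Z^n_{s,u(h,c)})_{h\le m}$. Since $\Omega$ includes the modes, $H(Z_c|\Omega)\le mny_s\log q_s+o(n)$.

Let $G'$ collect the coefficients of chain $c$ in the directions $j\ne s$. They are independent of the messages and inputs. Given $V=(\Omega,Z_c,G')$, all side symbols heard in the chain are known, and so are all terms of (13) in the directions $j\ne s$. What remains is the channel of Lemma 3, and Fano's inequality supplies its hypothesis. Therefore

$$H(M_c|\Omega,Z_c)\le n\log q+mn\log2+o(n).$$

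The total entropy of the messages in all chains is at most

$$H(\Omega)+\sum_c\big[H(Z_c|\Omega)+H(M_c|\Omega,Z_c)\big].$$

Divide by $nmN^{J-1}B$, use (14) and (15), and let $n\to\infty$:

$$\frac1{mN^{J-1}}\sum_{h,c}\frac{r_{u(h,c)}}B\le\frac{y_s}{\tau_s}+\frac1{\tau_1}\Big(\frac1m+\frac{\kappa Jm}N+\frac{\log(4I)}{\log q}\Big). \tag{16}$$

Now choose $a$ uniformly. Independently choose each $p_j$ by drawing a uniform length and then uniform letters. For uniform $h$ and $c$, the user $u(h,c)$ has law $\alpha$. Averaging (16) thus bounds the left side of (12). Taking $m$, then $N$, then $q$ large makes the last term of (16) at most $\epsilon$. ■

### C. Lower Bound

We next use Lemma 4 to force every schedule to behave like a replay. For a finite horizon $T$, let

$$\Pi_\theta^T(\mathcal T)=\inf_{x\text{ a }\theta\text{-replay}}\ \max_k\frac{d_k^T(x)}{t_k}.$$

**Lemma 5** *For all $\mathcal T$, $T$ and $\theta\ge1$, we have $\Gamma_\theta(E)\ge\Pi_\theta^T(\mathcal T)$. If $E\equiv0$, channels with $c\equiv0$ suffice.*

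**Proof:** Let $\zeta=\Pi_\theta^T(\mathcal T)$. The $\theta$-replays form a convex set, and each $d_k^T$ is convex. By the separating hyperplane theorem, there are $w_k\ge0$ with

$$\sum_kw_kt_k=1,\qquad\sum_kw_kd_k^T(x)\ge\zeta\quad\text{for every }\theta\text{-replay }x. \tag{17}$$

Fix $\eta,\epsilon>0$, and put $t_0=0$ and $e_k=E(t_k)-E(t_{k-1})$. We use $I=2L$ modes. Mode $2k-1$ has $\tau_{2k-1}=t_k-t_{k-1}$ and zero cost. Mode $2k$ has $\tau_{2k}=\eta$ and cost $e_k/\eta$ per slot.

There are $L$ groups of users. Group $k$ has the channel of Lemma 4 with $J=2k$, and we denote its constant $B$ by $B^{(k)}$. The groups share the mode, and their other inputs are separate. User $u$ of group $k$ has data $B^{(k)}$ and weight $w_k\alpha_u/B^{(k)}$.

A code can use the modes $1,\dots,2L$ in turn. Mode $2k$ starts no earlier than $t_k$, and the total energy spent by its end is $E(t_k)$. Hence energy causality holds. By Lemma 4(a), group $k$ decodes at time $t_k+k\eta$, so

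$$D^*\le1+\eta\sum_kkw_k. \tag{18}$$

Now take any schedule under the profile $\theta E$. Define

$$f_k(t)=\sum_{u\in\text{group }k}\frac{\alpha_ur_u(t)}{B^{(k)}},\qquad z_k(t)=\max_{l\ge k}\,(f_l(t)-\epsilon)^+,\qquad x_k=z_k-z_{k+1},$$

with $z_{L+1}=0$. For each $t$, take codes achieving $(r(t),p(t))$, and pass to a subsequence along which the expected mode fractions converge to some $y$. Lemma 4(b) gives $z_k(t)\le y_s/\tau_s$ for all $s\le2k$. Summation by parts yields

$$\sum_lt_lx_l(t)=\sum_k\tau_{2k-1}z_k(t)\le\sum_ky_{2k-1}\le1,$$

$$\sum_lE(t_l)x_l(t)=\sum_ke_kz_k(t)\le\sum_k\frac{e_k}\eta y_{2k}\le p(t).$$

Thus $x$ is a $\theta$-replay, and $F_k(t)=\int_0^tz_k\ge\int_0^tf_k-\epsilon t$. Also $\int_0^tf_k\le1$. By (2) and (17), the delay of the schedule is

$$\sum_kw_k\int_0^\infty\Big(1-\int_0^tf_k\Big)dt\ge\sum_kw_k\big(d_k^T(x)-\epsilon T^2\big)\ge\zeta-\epsilon T^2\sum_kw_k.$$

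Compare with (18), and let $\epsilon,\eta\to0$. ■

We call $E$ *doubling* if there is $\lambda>1$ such that

$$E(\lambda t)\ge2E(t),\qquad\forall t>0. \tag{19}$$

**Lemma 6** *If $E$ is not doubling, then $\Gamma_\theta(E)=\infty$ for every $\theta\ge1$.*

**Proof:** Fix $\zeta\ge1$, and let $L=\lceil8\theta\rceil$ and $\lambda=2\zeta(8\zeta)^{L-1}$. Choose $t_1$ with $E(\lambda t_1)<2E(t_1)$. Set $t_k=(8\zeta)^{k-1}t_1$ and $T=\lambda t_1=2\zeta t_L$.

Suppose that a $\theta$-replay has $d_k^T\le\zeta t_k$ for all $k$. Since $F_k$ is nondecreasing, $F_k(2\zeta t_k)\ge1/2$. For $k<L$, the first constraint in (6) shows that the indices $l>k$ contribute at most $2\zeta t_k/t_{k+1}=1/4$ to this value. Hence $\int_0^Tx_k\ge1/4$ for every $k$.

The energy used by time $T$ is then at least $LE(t_1)/4\ge2\theta E(t_1)>\theta E(T)$, which contradicts (6). So $\Pi_\theta^T(\mathcal T)\ge\zeta$. Since $\zeta$ is arbitrary, Lemma 5 gives the result. ■

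**Proof of Theorem 2:** By Lemmas 2 and 6, both sides are infinite if $E$ is not doubling. Suppose that $E$ is doubling. Fix $\mathcal T$, and let $\zeta=\sup_T\Pi_1^T(\mathcal T)$, which is finite. By Lemmas 2 and 5, it suffices to find complete replays with $\max_kd_k/t_k$ at most $\zeta+o(1)$.

Choose $T_0>0$ with $E(T_0)\ge2E(t_L)$. For large $T$, take a replay $x$ with $d_k^T(x)\le(\zeta+1/T)t_k$ for all $k$. The integral of $(1-F_L)^+$ over $[T_0,T]$ is at most $(\zeta+1)t_L$. Hence there is $T'\in[T_0,T]$ such that $\delta=(1-F_L(T'))^+$ satisfies

$$\delta T'\le\frac{(\zeta+1)t_L}{\log(T/T_0)}. \tag{20}$$

Use $(1-\delta)x$ until time $T'$. Then use only $x_L=1/t_L$ for a duration $2\delta t_L$, and stop. The total energy is at most $(1-\delta)E(T')+2\delta E(t_L)\le E(T')$, so this is a replay. It is complete, since $(1-\delta)^2+2\delta\ge1$.

Its delays are at most $d_k^T(x)+\delta T'+2\delta t_L$. By (20), the last two terms vanish as $T\to\infty$. ■

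## V. Evaluating the Ratio

The following replay reproduces, at time $t$, the longest segment that ends by time $at$.

**Lemma 7** *If $0<a\le b$ and $\int_0^t\frac{E(a\tau)}{b\tau}d\tau\le E(t)$ for all $t$, then $\Pi(E)\le\frac{e^b-1}{ab}$.*

**Proof:** Fix $\mathcal T$. At time $t$, let $l$ be the largest index with $t_l\le at$, if there is one. Set $x_l(t)=1/(bt)$, and set the other components to zero. The hypotheses give (6). We have $F_k(t)=b^{-1}(\log(at/t_k))^+$, so the replay is complete. Integrating gives $d_k=t_k(e^b-1)/(ab)$. ■

**Theorem 3** *For each $\theta\ge1$, the ratio $\Gamma_\theta(E)$ is finite if and only if $E$ is doubling. If (19) holds, then $\Gamma_\theta(E)\le(e^b-1)/b$ with $b=\max\{1,2\log\lambda\}$.*

**Proof:** Necessity is Lemma 6. If (19) holds, then $E(\lambda^{-i}t)\le2^{-i}E(t)$. Splitting the integral at the points $\lambda^{-i}t$ gives $\int_0^tE(\tau)d\tau/\tau\le2E(t)\log\lambda$. Apply Lemma 7 with $a=1$, and use $\Gamma_\theta\le\Gamma=\Pi$. ■

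A nonzero bounded profile is not doubling. Thus the ratio is infinite for every nonzero profile with finitely many arrivals, which is the energy model of [1]–[5].

**Theorem 4** *If $E(t)=E_0t^\gamma$ with $E_0,\gamma>0$, then*

$$\Gamma(E)=\rho(\gamma)\triangleq\min\Big\{\frac{e^b-1}{ab}:\ 0<a\le b,\ a^\gamma\le\gamma b\Big\}. \tag{21}$$

**Proof:** Lemmas 2 and 7 give $\Gamma(E)\le\rho(\gamma)$. By Theorem 2, it remains to show that $\Pi(E)\ge\rho(\gamma)$. The constraints (6) do not depend on $E_0$, so we take $E_0=1$.

The minimum in (21) is attained, because $(e^b-1)/b^2\to\infty$ as $b\to0$ or $b\to\infty$. Let $(a,b)$ be a minimizer. Define $\psi(v)=v-1+e^{-v}$ for $v\ge0$, and $\psi(v)=0$ for $v<0$.

The constraints in (21) are linear in $(\log a,\log b)$, so the KKT conditions hold for the logarithm of the objective. After multiplication by $\psi'(b)$, they give $A_1,A_2\ge0$ with

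$$A_1+A_2=\psi(b),\qquad A_1+\gamma A_2=\psi'(b), \tag{22}$$

where $A_1=0$ unless $a=b$, and $A_2=0$ unless $a^\gamma=\gamma b$. We claim that

$$\psi(v)\le A_1e^{v-b}+A_2e^{\gamma(v-b)},\qquad\forall v. \tag{23}$$

This is clear for $v<0$. On $[0,\infty)$, let $\Phi$ be the right side minus the left. Then $\Phi(0)>0$ and $\Phi'(0)>0$, while $\Phi(b)=\Phi'(b)=0$ by (22). Also $\Phi'''>0$, so $\Phi'$ is strictly convex. Since $\Phi(b)<\Phi(0)$, the derivative is negative somewhere in $(0,b)$. Its signs are therefore $+,-,+$, with the last change at $b$. This proves (23).

Let $\nu=e^b/a$, $R>1$ and $\eta>0$. Choose $\mathcal T$ with $t_1=1$, $t_L=R$ and $t_{k+1}\le(1+\eta)t_k$. Suppose that a replay has $d_k\le\zeta t_k$ for all $k$. For $z\in[1,R]$, let $k$ be the least index with $t_k\ge z$. Then

$$\zeta(1+\eta)z\ge\int_0^{\nu z}(1-F_k(t))dt=\nu z-\sum_{l:\,t_l\ge z}\int_0^\infty(\nu z-t)^+x_l(t)dt.$$

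Multiply by $z^{-2}$ and integrate over $[1,R]$:

$$\zeta(1+\eta)\log R\ge\nu\log R-\int_0^{\nu R}\sum_lx_l(t)W_l(t)dt,\qquad W_l(t)=\int_1^{t_l}\frac{(\nu z-t)^+}{z^2}dz. \tag{24}$$

For $t\le\nu$, we have $W_l(t)\le\nu t_l$. By (6), these times contribute at most $\nu^2$ to the integral. For $t>\nu$, direct integration and (23) give

$$W_l(t)=\nu\,\psi\Big(\log\frac{\nu t_l}t\Big)\le\nu\Big(\frac{A_1t_l}{at}+\frac{A_2t_l^\gamma}{(at)^\gamma}\Big).$$

By the first constraint in (6), the first term contributes at most $\nu(A_1/a)\log R$. By the second, $P(t)=\sum_lt_l^\gamma\int_0^tx_l$ is at most $t^\gamma$. Integration by parts then gives $\int_\nu^{\nu R}t^{-\gamma}dP(t)\le1+\gamma\log R$.

Substitute these bounds in (24), divide by $\log R$, and let $R\to\infty$ and $\eta\to0$. Using complementary slackness and (22), we get

$$\Pi(E)\ge\nu\Big(1-\frac{A_1}a-\frac{\gamma A_2}{a^\gamma}\Big)=\nu\Big(1-\frac{\psi(b)}b\Big)=\frac{e^b-1}{ab}.\qquad■$$

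**Corollary 1** *Over finite-alphabet broadcast channels with no energy constraint, that is, with $c\equiv0$, and over all numbers of users, data sizes and weights,*

$$\sup\frac{D^{\rm s}}{D^*}=\min_{b>0}\frac{e^b-1}{b^2}=1.544\ldots$$

**Proof:** The second constraint in (6) is vacuous for $E\equiv0$, and follows from the first for $E(t)=t$. Hence $\Pi(0)=\rho(1)$. For $E\equiv0$, the lower bound in Theorem 2 uses only channels with $c\equiv0$, by Lemma 5. ■

Numerically, $\rho(1)\approx1.544$, $\rho(1/2)\approx2.81$ and $\rho(1/4)\approx12.1$. A constant harvesting rate thus has the same worst case as an unconstrained transmitter, and the loss grows quickly when the harvesting rate decays.

## VI. A Two-User Example

We now show that an unbounded loss needs neither many users nor unequal weights. In this example, the code and the scheduler have the same energy.

**Theorem 5** *For every integer $A\ge1$, there is a two-user finite-alphabet broadcast channel, with data sizes, a single energy arrival at time $0$ and $\mu_1=\mu_2=1$, such that $0<D^*<\infty$ and $D^{\rm s}\ge(3A/32)D^*$.*

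**Proof:** Let $q$ be a large prime. We measure data in units of $A\log q$ nats. The transmitter chooses among three modes, and both users see the choice.

- The *idle* mode has zero cost and no other output.
- The *fast* mode costs $A+3/2$. Its inputs are $X_0\in(\mathbb F_{q^A})^A$ and $X_1,X_2\in\mathbb F_{q^A}$. User 1 receives $(X_0,X_1)$, and user 2 receives $(G,X_2+GX_1)$.
- The *slow* mode costs $3/(2A)$. Its inputs are $X_1',X_2'\in\mathbb F_q$. User 2 receives $X_2'$, and user 1 receives $(G',X_1'+G'X_2')$.

The coefficients $G,G'$ are uniform on the respective fields, independent across slots, and unknown to the transmitter. We take $B_1=A+2$, $B_2=1$, and $E(t)=A+3$ for $t>0$.

A code first uses the fast mode for one time unit. It delivers $A+1$ units to user 1, and sends the data of user 2 on $X_2$. It then uses the slow mode for $A$ time units. It repeats the earlier sequence $X_1$ on $X_2'$, and sends the last unit of user 1 on $X_1'$. Each user now knows its interference and decodes. The energy spent is $A+3$, and

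$$D^*\le3(A+1). \tag{25}$$

Next, take $(r,p)\in\mathcal C$ and let $R=r_1+r_2$. Along a subsequence of codes, let the expected fractions of fast and slow slots tend to $y$ and $Ay'$, respectively. Then $y'\le1/A$ and $p\ge(A+\frac32)y+\frac32y'$.

Reveal the mode sequence, all $X_0$, and all slow inputs. Their entropy is at most $n(Ay+2y')$ units, plus $n\log3+o(n)$ nats. Apply Lemma 3 with $m=2$ to the fast inputs, setting them to zero in other slots and including the independent coefficients $G'$ in $V$. The first term on the right of (10) is at most $ny+o(n)$ units. With $\epsilon=\log12/(A\log q)$, we obtain

$$R\le(A+1)y+2y'+\epsilon. \tag{26}$$

Revealing the modes and all fast inputs instead, and applying Lemma 3 to the slow inputs with the users exchanged, gives

$$R\le(A+2)y+y'+\epsilon. \tag{27}$$

Together, (26) and (27) imply $0\le|y-y'|\le2(p-R+\epsilon)$. So a scheduler wastes energy unless it mixes the two modes in a fixed proportion. Substituting in (26) gives

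$$R\le\frac{A+3}A+2(A+1)(p-R+\epsilon)+\epsilon. \tag{28}$$

Let $T=16A(A+3)$, and choose $q$ so that $\epsilon T\le1/16$. For any schedule, let $S(t)=\int_0^tR(\tau)d\tau$. Its delay is $\int_0^\infty(A+3-S(t))dt$.

If $S(T)<A+3-1/16$, the delay is at least $T/16=A(A+3)$. Otherwise, energy causality gives $\int_0^T(p-R+\epsilon)dt\le1/8$. The integrand is nonnegative, so (28) yields, for $t\le T$,

$$S(t)\le\frac{(A+3)t}A+\frac{A+1}4+\frac1{16}\le(A+3)\Big(\frac tA+\frac14\Big).$$

The delay is then at least $(A+3)\int_0^{3A/4}(\frac34-\frac tA)dt=\frac9{32}A(A+3)$. In both cases, comparison with (25) gives the claim. ■

## VII. Conclusion

We compared rate scheduling over the capacity region with the minimum weighted delay over all codes, for an energy harvesting transmitter whose data is available at the start. Scheduling is exact on degraded channels, which gives the model of [5] an information-theoretic justification. Over general finite-alphabet channels, we found its exact worst-case loss for every energy profile. The loss is a factor $1.544\ldots$ without an energy constraint, and it is unbounded precisely when the profile is not doubling. The channels that approach these values are specially constructed. We have not determined the sharp finite constants for a fixed number of users or for equal weights, nor the loss on fading Gaussian channels without channel knowledge at the transmitter.
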